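\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,xcolor}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Seal}{\mathrm{Seal}}
\newcommand{\Mask}{\mathrm{Mask}}
\newcommand{\Addr}{\mathrm{Addr}}
\newcommand{\Pair}{\mathrm{Pair}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\dist}{\mathrm{dist}}
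\newcommand{\osc}{\mathrm{osc}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\score}{\mathrm{score}}
\DeclareMathOperator*{\E}{\mathbb E}

\title{Calibrating Noise to Sensitivity Can Require Exponentially More Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the basic mechanisms of differential privacy can be run in roughly the space that a non-private algorithm needs. We prove the following, with no computational assumptions.
\begin{enumerate}
\item There are a constant $c>0$ and a real-valued function of $n$-bit streams, with sensitivity $1$, that can be estimated to within $\alpha=n^{\Omega(1)}$ in one pass and $O(\log n)$ space, while every one-pass $(\eps,1/n)$-differentially private algorithm with space $n^c$ has error $\Omega(\alpha/\eps)$, for all $n^{-c}\le\eps\le1$. This is tight. With enough space, the Laplace mechanism has error $O(1/\eps)$.
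\item For every $\eta>0$ there is a function, computable exactly in one pass and $O(\log n)$ space, that no one-pass private algorithm (with constant $\eps$ and vanishing $\delta$) can release in space $n^{1/3-\eta}$. This holds even if it only has to succeed on streams where changing any $n^{\Omega(1)}$ bits leaves the value intact.
\item Now suppose that, as in the model of Dinur, Stemmer, Woodruff and Zhou, only the size of a summary of the data is charged. Then every $s$-bit summary for a function with values in any metric space yields a private algorithm with an $O(s^2)$-bit summary. Its error is of the order of the original error plus the effect of changing $O(s^3/\eps^2)$ records. It need not run in polynomial time.
\end{enumerate}
The two hard functions are built for the purpose and depend on the order of the stream. Our main tool is a walk through encrypted tables whose endpoint is easy to compute in small space, whereas the endpoint for a neighboring stream is hard to find.
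\end{abstract}

\section{Introduction}

The standard mechanisms of differential privacy turn insensitivity into privacy. A number that no individual can move by much is released by adding a little noise~\cite{DMNS06}. A value that no small group of individuals can move at all is released exactly~\cite{DL09,TS13}. More generally, robust estimators can be converted into private ones~\cite{AUZ23,HKMN23}. In all of these results the mechanism holds the whole dataset.

We study what is left of this principle when space is bounded. We show that it fails for streaming algorithms, already for a single number released once. We also show that it survives, for outputs of any dimension, when the only constraint is the size of a summary. We start by describing the two settings.

\subsection{Differential privacy in a stream}

Two datasets in $X^n$ are \emph{neighbors} if they differ in one position. We write $\dist$ for Hamming distance.

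\begin{definition}[\cite{DMNS06}]
A randomized algorithm $\cB$ is \emph{$(\eps,\delta)$-differentially private (DP)} if $\Pr[\cB(x)\in E]\le e^\eps\Pr[\cB(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$. For $\delta=0$ we write $\eps$-DP.
\end{definition}

In our lower bounds each individual contributes one bit, and the algorithm reads the bits once and then produces one output. Only this output has to be private.

Let $f:\bits^n\to\R$ have \emph{sensitivity $1$}, meaning that $|f(x)-f(x')|\le1$ for neighbors. The Laplace mechanism releases $f(x)$ with error $O(1/\eps)$. A small-space algorithm, however, usually knows $f(x)$ only up to an error $\alpha\gg1$, and its estimate may jump by $2\alpha$ between neighbors. One can hide these jumps with noise of scale $\alpha/\eps$. Noise that is proportional to the approximation error underlies the general transformations of Blocki et al.~\cite{BGMZ23} and T\v{e}tek~\cite{Tet24}. But the jumps come from the algorithm and not from the function, so one would hope to remove them and obtain error about $\alpha+1/\eps$.

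\begin{question}\label{q:stream}
Suppose that an insensitive function can be estimated in small space. Can it be estimated privately with comparable error and space?
\end{question}

Two separations between private and non-private space are the closest to this question. Dinur, Stemmer, Woodruff and Zhou~\cite{DSWZ23} gave the first one. It concerns a long vector of averages, applies to computationally efficient algorithms, and assumes secure encryption. Epasto, Lyu and Manurangsi~\cite{ELM26} gave an unconditional one, for a promise version of counting distinct elements. There the algorithm answers after every update, and privacy protects all the updates of a user together. Both proofs use fingerprinting, which draws a small amount of information from each of many outputs. Neither says anything about releasing one number.

\subsubsection{Our results for streams}

The answer to Question~\ref{q:stream} is no, and noise of scale $\alpha/\eps$ is the best that can be done in general.

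\begin{theorem}[informal version of Theorem~\ref{thm:real}]\label{thm:introreal}
There is a constant $c>0$ such that for all large $n$ there are $\alpha\ge n^c$ and a function $f:\bits^n\to\R$ of sensitivity $1$ with the following properties.
\begin{enumerate}
\item A one-pass algorithm with space $O(\log n)$ estimates $f$ to within $\alpha$ on every stream, with probability $1-n^{-2}$.
\item A polynomial-time $\eps$-DP algorithm that stores the stream has error $O(1/\eps)$.
\item For $n^{-c}\le\eps\le1$ and $n^{-c}\le\beta\le1/10$, every one-pass $(\eps,1/n)$-DP algorithm with space $n^c$ and failure probability $\beta$ has error $\Omega\big(\frac\alpha\eps\log\frac1\beta\big)$.
\end{enumerate}
\end{theorem}

Adding Laplace noise to the estimate of Item~1 matches Item~3. So, for this function, raising the space of a private algorithm from $O(\log n)$ to $n^c$ improves its error by at most a constant factor. In particular, merely matching the non-private error at $\eps=\beta=1/10$ takes exponentially more space.

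If $\eps$ and $\beta$ are both constant, noise addition loses only a constant factor for a real-valued function. For discrete values the loss can be total. Call $x$ \emph{$k$-stable} for $g$ if $g(x')=g(x)$ whenever $\dist(x,x')\le k$.

\begin{theorem}[informal version of Theorem~\ref{thm:stable}]\label{thm:introstable}
For every $\eta>0$ there is $\zeta>0$ such that for all large $n$ some $g:\bits^n\to[n]$ has the following properties, for every constant $\eps>0$ and every $\delta=o(1)$.
\begin{enumerate}
\item A deterministic one-pass algorithm with space $O(\log n)$ computes $g$ on every stream.
\item A polynomial-time $\eps$-DP algorithm outputs $g(x)$ with probability $1-o(1)$ on every $n^\zeta$-stable stream.
\item For every one-pass $(\eps,\delta)$-DP algorithm with space $n^{1/3-\eta}$ there is an $n^\zeta$-stable stream on which it outputs $g(x)$ with probability $o(1)$.
\end{enumerate}
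\end{theorem}

Thus robustness does not imply privacy in small space. The formal theorem also gives a Boolean function for which randomized response on the output bit is optimal, up to $o(1)$, among all algorithms with space below roughly $n^{1/19}$.

Both lower bounds allow unlimited running time and unlimited free randomness. As far as we know, no super-polynomial space separation was previously known for a single low-sensitivity number or a single stable value, even under assumptions. Like the problem of~\cite{DSWZ23}, and unlike that of~\cite{ELM26}, our functions are artificial.

\subsection{Differential privacy with a small summary}

The main model of~\cite{DSWZ23} charges for space at one moment only. A problem is a function $P:X^n\times Q\to\cM$, where $Q$ is a set of queries and $(\cM,\rho)$ is a metric space. An algorithm is a pair $\cA=(\cA_1,\cA_2)$. First $\cA_1$ maps the dataset $D$ to an $s$-bit summary $z$, and then $\cA_2(z,q)$ answers a query $q$. It has error $\alpha$ and failure probability $\beta$ if, for all $D$ and $q$, the answer is within $\alpha$ of $P(D,q)$ with probability at least $1-\beta$. It is private if the answer is DP in $D$ for each $q$. In this model,~\cite{DSWZ23} obtain an exponential separation for a low-sensitivity problem, against efficient algorithms.

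\begin{question}\label{q:summary}
Does some low-sensitivity problem give such a separation against all algorithms?
\end{question}

\subsubsection{Our results for summaries}

No such problem exists, if the sensitivity is small enough and a constant factor in the error is allowed. Let
\[
\osc_k(D,q)=\sup\{\rho(P(D,q),P(D',q)):\dist(D,D')\le k\}.
\]

\begin{theorem}[informal version of Theorem~\ref{thm:summary}]\label{thm:introsummary}
If $P$ can be solved with error $\alpha$ and an $s$-bit summary, then it can be solved with $\eps$-DP, error $O(\alpha+\osc_k(D,q))$ and an $O(s^2)$-bit summary, where $k=O(s^3/\eps^2)$. For $\cM=\R$ the error is $\alpha+\osc_k(D,q)$. Here both failure probabilities are $1/10$, and the private algorithm need not be efficient.
\end{theorem}

These bounds do not depend on $n$, $X$, $Q$ or $\cM$. Taking $\cM=\R$ excludes an analogue of Theorem~\ref{thm:introreal} for summaries, and taking $\alpha=0$ excludes an analogue of Theorem~\ref{thm:introstable}. So it matters that a streaming algorithm must compress again and again. The order of the stream matters as well: for exactly computable functions of a multiset, values that are stable under insertions can be released in small space (Proposition~\ref{prop:multiset}). We do not know whether Theorem~\ref{thm:introreal} can hold for a function of a multiset, or whether the exponent $1/3$ in Theorem~\ref{thm:introstable} can be raised to $1$.

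\subsection{Our techniques}

\subsubsection{Our techniques: Hinted walks}

The stream lists the transition tables of a layered graph with randomly named vertices. Each table is preceded by one \emph{hint} bit, which says which of two edges to follow. A vertex secretly records how many steps so far have departed from a hidden string $y$. If there were at most $K$ departures, the last vertex reveals a key. The tables are protected by a repetition code, so the walk reaches a key even if $K$ bits of the stream are corrupted.

One hidden layer is special: departing from $y$ there leads to a second key. An algorithm may follow many walks, and may fork them as it likes. However, each walk that ends in a key can test only about $K$ layers, and a walk that was dropped cannot be resumed. With space $S$ and far more than $SK$ layers, the algorithm misses the second key. It therefore cannot tell a very stable stream from one whose value changes when a single hint is flipped.

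To turn this into a bound for arbitrary algorithms, we encrypt every table in a way that lets an algorithm with space $S$ learn only $S$ entries. For this step we use the key leakage lemma of~\cite{DSWZ23} together with one-time pads.

\subsubsection{Our techniques: From stable values to sensitivity one}

For Theorem~\ref{thm:introreal}, the two keys unlock two numbers $v_0,v_1$ that differ by one unit, a unit being $\alpha/2$. Flipping the special hint switches the number that the algorithm sees. Changing the number that it does not see goes unnoticed. By alternating these two moves we travel $\ell$ units while invoking privacy only $\ell$ times.

The difficulty is that the function must have sensitivity $1$, and be easy to estimate, on \emph{all} streams. The non-private algorithm must therefore verify that the graph is well formed and that $|v_0-v_1|\le1$, and no small-space algorithm should be able to learn the unseen number from this verification. We use the order of the stream. The graph is opened in full, but only after the keys have become useless. The two numbers are never opened. They are compared through masked and shuffled copies.

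\subsubsection{Our techniques: Stable summaries}

Among all distributions on summaries that are accurate for $D$, we favor those of high entropy. A summary has at most $s$ bits of entropy, so this costs little accuracy. By strong convexity, the chosen distribution changes little between neighbors. We store $O(s)$ samples from it and aggregate their answers privately.

\subsection{Additional related work}

The key leakage lemma of~\cite{DSWZ23} rests on presampling~\cite{Unr07,CDGS18} and on the dense-source decomposition of~\cite{GLMWZ15}. Kaplan et al.~\cite{KMNS21} used bounded-storage cryptography to separate adaptive from oblivious streaming. Hiding a graph behind random vertex names is a standard device in query lower bounds, as in~\cite{CCDFGS03}. Our certificate is checked by Lipton's fingerprinting method~\cite{Lip90}. Disclosing a secret only after it is too late to use it is also an ingredient of streaming zero-knowledge proofs~\cite{CDGH24}. Blocki et al.~\cite{BFGM25} show that privacy can conflict with sublinear time, for a problem based on one-way marginals. Gogate, Tomashevsky and Zhou~\cite{GTZ26} give a black-box transformation for private continual release.

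Theorem~\ref{thm:introsummary} combines known tools: stability through regularization~\cite{BE02}, inverse-sensitivity losses~\cite{AD20}, sample and aggregate~\cite{NRS07}, and the exponential mechanism~\cite{MT07}. The new step is to regularize over the summaries of an arbitrary algorithm. Proposition~\ref{prop:multiset} adapts the wrappers of~\cite{KL23,LRSS25}, which evaluate a function on subsets of the data, to supersets.

\subsection{Paper structure}

Section~\ref{sec:walk} defines hinted walks and states their security. Sections~\ref{sec:stable} and~\ref{sec:real} prove the two lower bounds, and Section~\ref{sec:upper} gives the positive results. Section~\ref{sec:security} proves the security of hinted walks.

\section{Sealed Tables and Hinted Walks}\label{sec:walk}

In the lower bounds, a deterministic algorithm with space $S$ consists of an initial state, one arbitrary map $\bits^S\times\bits\to\bits^S$ for each position of the stream, and an output map. A randomized algorithm is a distribution over deterministic ones. By convexity of statistical distance, a bound on how well deterministic algorithms distinguish two input distributions also holds for randomized algorithms. The non-private algorithms in our separations are uniform, run in polynomial time, and pay for everything they store. We call two distributions \emph{$\gamma$-close} if their statistical distance is at most $\gamma$.

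\subsection{Sealed tables}

Let $\cG$ be the universal family of Toeplitz linear maps $\bits^{10w}\to\bits^w$. Each member is described by $O(w)$ bits. A \emph{table} is an array $T$ of $B\le2^w$ entries of $w$ bits each. To \emph{seal} it, draw independent uniform $X_i\in\bits^{10w}$ and $G_i\in\cG$, and write
\[
\Seal(T)=X_1,\dots,X_B,\ \big(G_1,\,G_1(X_1)\oplus T[1]\big),\dots,\big(G_B,\,G_B(X_B)\oplus T[B]\big).
\]
Every string of this length decodes to a table. An algorithm that knows $i$ beforehand recovers $T[i]$ in space $O(w)$ by storing $X_i$. When the entries should belong to a given set, we fix an encoding of the set and read all other strings as a default element.

We use the following published result, which is information-theoretic.

\begin{lemma}[{\cite[Lemma~6.2 and Corollary~6.3 in the arXiv version]{DSWZ23}}, with $\lambda=10w$]\label{lem:leak}
Let $w$ be large enough and $B\le2^w$. Let $X=(X_1,\dots,X_B)$ and $G=(G_1,\dots,G_B)$ be as above, write $G(X)=(G_i(X_i))_{i\le B}$, and let $Z\in\bits^S$ be a function of $X$. Then there is a random variable $V$ such that $(G,Z,G(X))$ and $(G,Z,V)$ are $2^{-w}$-close, and given any value of $(G,Z)$, the law of $V$ is a mixture of distributions that are fixed on at most $\frac{S}{5w}+4$ coordinates and uniform on the others.
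\end{lemma}

An \emph{ideal step} on a table $T$ works as follows. From the current state $\sigma$ alone, it draws a set $I$ of at most $S$ indices, which we call \emph{exposed}. It then draws the next state from a distribution that depends only on $\sigma$, $I$ and $T|_I$.

\begin{lemma}\label{lem:ideal}
Let $w$ be large enough and $S\ge8$. Fix a deterministic algorithm with space $S$ and a place in the stream that holds a sealed table. There is an ideal step such that, for every incoming state and every $T$, the state after reading $\Seal(T)$ is $2^{-w}$-close to the state after the ideal step on $T$.
\end{lemma}

\begin{proof}
Fix the incoming state and let $Z$ be the state after $X_1,\dots,X_B$. The outgoing state is a function of $(G,Z,G(X)\oplus T)$. By Lemma~\ref{lem:leak}, replacing $G(X)$ with $V$ changes its law by at most $2^{-w}$. Generate $V$ by first choosing a component of the mixture, and let $I$ be the set of its fixed coordinates. Then $|I|\le S$, and the law of $(G,Z,I,V|_I)$ does not depend on $T$. Given these variables, $V\oplus T$ is uniform outside $I$. So, given $I$, the law of $(G,Z,V\oplus T)$ depends on $T$ only through $T|_I$.
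\end{proof}

Tables are always sealed with fresh randomness. We may therefore replace the reading of any collection of them by ideal steps, at a cost of $2^{-w}$ each. The cost bounds the change in the joint law of the states, the contents of all tables, the data used to generate these contents, the sealed strings that were not replaced, and the exposed sets of steps that were already ideal.

If all tables are replaced, the algorithm becomes an \emph{$S$-reader}. This is a randomized procedure, with unlimited memory, that visits the tables in order. At each table it names at most $S$ indices and is then shown those entries.

\subsection{Hinted walks}

The parameters are positive integers $t,K,p,U,W,Y$ with $p\ge2t$. An \emph{instance} consists of hints $u\in\bits^p$, tables $T_1,\dots,T_p:[W]\times\bits\to[W]$, and a table $T_{p+1}:[W]\to(\{0,\dots,K\}\times[Y])\cup\{\bot\}$. Elements of $[W]$ are \emph{labels} and elements of $[Y]$ are \emph{keys}. The walk starts at label $\nu_0=1$ and moves to $\nu_j=T_j[\nu_{j-1},u_j]$. Its \emph{result} is $T_{p+1}[\nu_p]$. The instance is streamed as
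\[
u_1,\ \Seal(T_1),\ u_2,\ \Seal(T_2),\ \dots,\ u_p,\ \Seal(T_p),\ \Seal(T_{p+1}).
\]
The bits other than the hints form the \emph{frame}. Each hint is written once. Each frame bit is written $2K+1$ times in a row and is decoded by majority. An algorithm for the repeated stream induces an algorithm with the same space for the unrepeated one, so Lemma~\ref{lem:ideal} still applies. On every stream of the right length, the result of the walk can be computed deterministically in one pass and space $O(w+\log(pK))$.

Let $\Sigma=\{0,\dots,p\}\times\{0,\dots,2t-1\}\times[U]$ be the set of \emph{vertices} of a layer, and assume $|\Sigma|\le W$.

\begin{definition}\label{def:plan}
A \emph{plan} consists of a string $y\in\bits^p$, a set $J\subseteq[p]$ of size $2t-1$, keys $\kappa_0,\kappa_1\in[Y]$, injections $\lab_1,\dots,\lab_p:\Sigma\to[W]$, and a nonce $z_{j,\xi,b}\in[U]$ for each $j\in[p]$, $\xi\in\Sigma$ and $b\in\bits$. Layer $0$ has the single vertex $(0,0,1)$, and $\lab_0$ maps it to $1$. The tables of the plan are as follows. For a vertex $\xi=(d,h,z)$ of layer $j-1$,
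\[
T_j[\lab_{j-1}(\xi),b]=\lab_j\big(d+\mathbf 1[b\ne y_j],\ h+\mathbf 1[b\ne y_j,\ j\in J],\ z_{j,\xi,b}\big),
\]
where both counters stop at their largest value. If $d\le K$, then $T_{p+1}[\lab_p(d,h,z)]=(d,\kappa_{\mathbf 1[h\ge t]})$. All remaining entries are $1$ in $T_1,\dots,T_p$ and $\bot$ in $T_{p+1}$.
\end{definition}

With the tables of a plan and arbitrary hints $u$, the result is $\bot$ if $\dist(u,y)>K$. Otherwise it is $(\dist(u,y),\kappa_c)$, where $c=1$ exactly when $u$ differs from $y$ in at least $t$ positions of $J$.

In a \emph{random plan} with given keys, all other components are uniform and independent. We use two hint strings: $u^0=y$, and $u^1$, which is $y$ with the positions in $J$ flipped. We refer to them as \emph{side} $0$ and \emph{side} $1$. On side $c$, an entry $\lab_p(d,h,z)$ of $T_{p+1}$ is \emph{forbidden} if $d\le K$ and $\mathbf 1[h\ge t]=1-c$. These are the only entries that depend on $\kappa_{1-c}$. The following lemma is proved in Section~\ref{sec:security}.

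\begin{lemma}\label{lem:walk}
Fix the keys and a side $c$, and draw a random plan. An $S$-reader that is given $u^c$ exposes a forbidden entry with probability at most
\[
\frac{pS|\Sigma|}{W}+\frac{pS^2}{U}+S\left(\frac{4(K+2t)}{p}\right)^t .
\]
\end{lemma}

\section{Space Hardness for Stable Values}\label{sec:stable}

\begin{theorem}\label{thm:stable}
Fix an odd integer $m\ge1$. Let $n$ be large enough, let $r=\lfloor n^{1/(3m+16)}\rfloor$, and let $2\le Y\le r$. There is a function $g:\bits^n\to[Y]$ such that the following hold.
\begin{enumerate}
\item A deterministic one-pass algorithm computes $g$ in space $O(\log n)$.
\item A polynomial-time $\eps$-DP algorithm outputs $g(x)$ with probability at least $1-Ye^{-\eps r/4}$ on every $(r/2)$-stable $x$.
\item For every one-pass $(\eps,\delta)$-DP algorithm with space $r^m$, there is an $(r/2)$-stable $x$ on which it outputs $g(x)$ with probability at most
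\[
\frac{e^{m\eps}}{e^{m\eps}+Y-1}+O_m\!\left(e^{m\eps}\Big(\delta+\frac1r\Big)\right).
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:introstable} follows by taking $Y=r$ and $m$ with $\frac m{3m+16}>\frac13-\eta$. For $m=1$, the first term in Item~3 is the success probability of $Y$-ary randomized response applied to $g(x)$.

\begin{proof}
Use a hinted walk with
\[
t=\tfrac{m+1}2,\quad K=r,\quad p=r^3,\quad U=r^{2m+4},\quad W=r^{3m+11},\quad w=\lceil\log_2n\rceil .
\]
Its stream has length $O(pWwK)=O(r^{3m+15}\log n)\le n$. Pad it with ignored bits. Let $g(x)$ be the key in the result of the walk, or $1$ if the result is $\bot$. This gives Item~1.

For Item~2, output $a\in[Y]$ with probability proportional to $\exp(-\frac\eps2\dist(x,g^{-1}(a)))$. This is the exponential mechanism with a score of sensitivity $1$. On an $(r/2)$-stable input, the right value has score $0$ and all others have score above $r/2$. The scores are shortest-path distances in the polynomial-size state graph of the algorithm from Item~1.

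We turn to Item~3. Let $\cB$ be an $(\eps,\delta)$-DP algorithm with space $S=r^m$. Let $\cD^c_{a,b}$ be the distribution of the stream for a random plan with keys $(\kappa_0,\kappa_1)=(a,b)$ and hints $u^c$. We use three facts.

\emph{Equal keys give stable streams.} Take a stream from $\cD^c_{a,a}$ and change at most $r/2$ bits. The decoded frame stays the same, and the hints stay within distance $r/2+m\le K$ of $y$. So the stream is $(r/2)$-stable with value $a$.

\emph{The other key is invisible.} Since $|\Sigma|=O_m(r^{2m+7})$, each of the three terms in Lemma~\ref{lem:walk} is $O_m(1/r)$. Couple $\cD^0_{a,b}$ and $\cD^0_{a,a}$ by using the same plan apart from the keys. Their tables differ only in forbidden entries, so a reader behaves identically on them unless it exposes such an entry. By Lemma~\ref{lem:ideal}, $\cB(\cD^0_{a,b})$ and $\cB(\cD^0_{a,a})$ are $\gamma$-close, where $\gamma=O_m(1/r)+2(p+1)2^{-w}=O_m(1/r)$. In the same way, $\cB(\cD^1_{a,b})$ and $\cB(\cD^1_{b,b})$ are $\gamma$-close.

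\emph{The two sides are close.} The distributions $\cD^0_{a,b}$ and $\cD^1_{a,b}$ can be coupled so that the streams differ in exactly $m$ bits.

Let $\tau$ be the smallest success probability of $\cB$ on an $(r/2)$-stable stream, and fix any $b$. On $\cD^1_{b,b}$ the output is $b$ with probability at least $\tau$. Hence some $a\ne b$ is output with probability at most $\frac{1-\tau}{Y-1}$. The three facts and group privacy give
\[
\tau-\gamma\ \le\ \Pr[\cB(\cD^0_{a,b})=a]\ \le\ e^{m\eps}\big(\Pr[\cB(\cD^1_{a,b})=a]+m\delta\big)\ \le\ e^{m\eps}\Big(\frac{1-\tau}{Y-1}+\gamma+m\delta\Big).
\]
Solving for $\tau$ proves Item~3.
\end{proof}

\section{Space Hardness for a Function of Sensitivity One}\label{sec:real}

\begin{theorem}\label{thm:real}
There is a constant $C$ such that the following holds for all large $n$, with $r=\lfloor n^{1/C}\rfloor$ and $\alpha=2r$. There is a function $f:\bits^n\to\R$ such that:
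\begin{enumerate}
\item $f$ has sensitivity $1$ and is computable in polynomial time.
\item A one-pass algorithm with space $O(\log n)$ estimates $f(x)$ to within $\alpha$ with probability at least $1-n^{-2}$, for every $x$.
\item Let $r^{-1/4}\le\eps\le1$, $r^{-1/4}\le\beta\le1/10$ and $\delta\le1/r$. If a one-pass $(\eps,\delta)$-DP algorithm with space $r$ estimates $f(x)$ to within $\Delta$ with probability at least $1-\beta$ for every $x$, then
\[
\Delta\ge\frac{\alpha}{16\eps}\ln\frac1\beta .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:introreal} follows with $c=1/(5C)$.

\begin{remark}
Except with probability $n^{-2}$ each, the estimates of Item~2 on two neighbors lie in a common interval of length $2\alpha+1$. Adding Laplace noise of scale $(2\alpha+1)/\eps$ therefore gives $(\eps,4n^{-2})$-DP with error $O(\frac\alpha\eps\ln\frac1\beta)$. So Item~3 is tight up to a constant factor whenever $\delta\ge4n^{-2}$.
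\end{remark}

\subsection{The function}

Use a hinted walk with
\[
t=1,\quad K=r^2,\quad p=r^4,\quad U=r^7,\quad W=r^{17},\quad Y=r^7,\quad w=\lceil20\log_2r\rceil,
\]
and put $R=r^5$ and $N=r^8$. For $S=r$, the bound of Lemma~\ref{lem:walk} is $O(1/r)$. For $a\in\Z_{2r}$, let $\|a\|\in\{0,\dots,r\}$ be its distance from $0$ on the cycle.

The stream begins with the walk. Then come $R$ \emph{rounds}. Round $i$ consists of four sealed tables, in this order:
\[
\Mask_i:[N]\to\Z_{2r},\quad \Addr_i:[Y]\times[N]\to[3N],\quad \Pair_i:[N]\to[3N]^2,\quad \Val_i:[3N]\to\Z_{2r}.
\]
The stream ends with a certificate, defined next. The rounds and the certificate are part of the frame, so each of their bits is repeated $2K+1$ times.

\paragraph{The certificate.}
The \emph{skeleton} is the concatenation of the sealed strings of $T_1,\dots,T_{p+1}$ and of all the tables $\Addr_i$ and $\Pair_i$, after majority decoding. It does not include the hints, the masks or the values. A \emph{witness} for the skeleton is a plan together with permutations $\pi_1,\dots,\pi_R$ of $[N]$, such that $T_1,\dots,T_{p+1}$ are the tables of the plan and
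\begin{equation}\label{eq:pair}
\Pair_i[j]=\big(\Addr_i[\kappa_0,\pi_i(j)],\ \Addr_i[\kappa_1,\pi_i(j)]\big)\qquad\text{for all }i,j.
\end{equation}
Fix a deterministic one-tape Turing machine that checks this relation in time polynomial in $r$. The certificate is a tableau of this machine, of fixed polynomial dimensions, written row by row. The frame is \emph{valid} if the first row is the initial configuration on the skeleton and some candidate witness, each row is the successor of the preceding row, and the last row accepts. A valid frame thus specifies a witness, and in particular $y,\kappa_0,\kappa_1$.

The stream has length at most $r^C$ for an absolute constant $C$. We pad it to length $n$ with ignored bits.

\paragraph{The value.}
For uniform $i\in[R]$ and $\omega,j\in[N]$, define
\[
A(\kappa)=\E_{i,\omega}\big\|\Val_i[\Addr_i[\kappa,\omega]]-\Mask_i[\omega]\big\|,\qquad
\Gamma=\E_{i,j}\big\|\Val_i[a]-\Val_i[a']\big\|,
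\]
where $(a,a')=\Pair_i[j]$. Let $\phi(\Gamma)$ be $2-\Gamma$ truncated to $[0,1]$. In a valid frame,~\eqref{eq:pair} and the triangle inequality give $|A(\kappa_0)-A(\kappa_1)|\le\Gamma$. Hence
\begin{equation}\label{eq:gap}
\phi(\Gamma)\,|A(\kappa_0)-A(\kappa_1)|\le\phi(\Gamma)\,\Gamma\le1 .
\end{equation}
Let $\err(x)$ be the number of frame positions of $x$ that disagree with the majority of their run, and let $u$ be the hints of $x$. If the frame is invalid, put $f(x)=0$. Otherwise put
\[
\theta(x)=\max\{0,\ K-\err(x)-\dist(u,y)\},\qquad f(x)=\theta(x)\cdot\frac{\phi(\Gamma)A(\kappa_0)}r .
\]

\begin{proof}[Proof of Items 1 and 2 of Theorem~\ref{thm:real}]
The definition can be evaluated in polynomial time. Let $x,x'$ be neighbors. If they have the same decoded frame and it is valid, then $\theta$ changes by at most $1$, and it multiplies a fixed number in $[0,1]$. If they have the same invalid frame, both values are $0$. If the decoded frames differ, then the affected run has $K$ minority bits in both streams, and again both values are $0$. So $f$ has sensitivity $1$.

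The streaming algorithm counts $\err(x)$ and follows the walk. If the result is $\bot$, then $f(x)=0$ and it outputs $0$. Otherwise let the result be $(d,\kappa)$. In each round it draws fresh $\omega$ and $j$, reads $\Mask_i[\omega]$, $\Addr_i[\kappa,\omega]$ and $\Pair_i[j]$, and then reads the three entries of $\Val_i$ to which these point. Two running sums give estimates $\hat A$ and $\hat\Gamma$, each an average of $R$ independent terms in $[0,r]$. By Hoeffding's inequality, $|\hat A-A(\kappa)|\le\frac12$ and $|\hat\Gamma-\Gamma|\le\frac1{2r}$, except with probability $4e^{-r/2}$. In that case $|\phi(\hat\Gamma)\hat A-\phi(\Gamma)A(\kappa)|\le1$.

To test validity, the algorithm uses polynomial fingerprints at one random point of a field of size $\Theta(n^4)$. It fingerprints the skeleton as it passes and compares it with the corresponding part of the first row. It checks the format of the first row and the acceptance of the last row directly. Each cell of a successor configuration is determined by three adjacent cells. So, while reading a row, the algorithm can fingerprint both the row and its successor, and it compares the latter with the next row. A valid frame always passes. An invalid one passes with probability $O(n^{-3})$.

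If the test fails, the algorithm outputs $0$. Otherwise it outputs $\max\{0,K-\err(x)-d\}\cdot\phi(\hat\Gamma)\hat A/r$. In a valid frame, $d=\dist(u,y)$ and $\kappa\in\{\kappa_0,\kappa_1\}$, so by~\eqref{eq:gap} the error is at most $2K/r=\alpha$. The space is $O(\log n)$ and the total failure probability is below $n^{-2}$.
\end{proof}

\subsection{The unseen number stays hidden}

Let $v_0,v_1\in\{0,\dots,r\}$ satisfy $|v_0-v_1|=1$, and let $c\in\bits$. The distribution $\cE^c_{v_0,v_1}$ on streams is generated as follows.
\begin{enumerate}
\item Draw uniform distinct keys $\kappa_0,\kappa_1$ and a random plan. Use its tables and the hints $u^c$.
\item For each round $i$, draw $2N$ uniform distinct addresses $a_{i,\omega,b}\in[3N]$, for $\omega\in[N]$ and $b\in\bits$. Set $\Addr_i[\kappa_b,\omega]=a_{i,\omega,b}$, and set the other entries of $\Addr_i$ to $1$. Draw a uniform permutation $\pi_i$ and define $\Pair_i$ by~\eqref{eq:pair}.
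\item For each $i$ and $\omega$, draw fresh uniform $\mu\in\Z_{2r}$ and $\chi\in\{-1,1\}$, and set
\[
\Mask_i[\omega]=\mu,\qquad \Val_i[a_{i,\omega,0}]=\mu+\chi v_0,\qquad \Val_i[a_{i,\omega,1}]=\mu+\chi v_1 .
\]
We call these three entries a \emph{triple}. The other entries of $\Val_i$ are $0$.
\item Seal all tables, append the certificate for the witness from Steps~1 and~2, and repeat the frame bits without errors.
\end{enumerate}
Such a stream has a valid frame, $\Gamma=1$, $A(\kappa_0)=v_0$ and $\theta=K-c$. Therefore
\begin{equation}\label{eq:value}
f(x)=rv_0-c\,v_0/r .
\end{equation}
Also, $\cE^0_{v_0,v_1}$ and $\cE^1_{v_0,v_1}$ can be coupled so that they differ in one hint and nowhere else.

\begin{lemma}\label{lem:hidden}
Fix an algorithm with space $r$, a side $c$, and $v_c\in\{1,\dots,r-1\}$. The output distributions of the algorithm on $\cE^c_{v_0,v_1}$ for $v_{1-c}=v_c-1$ and for $v_{1-c}=v_c+1$ are $O(1/r)$-close.
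\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic. Write $\bar c=1-c$. The certificate repeats the skeleton, so we cannot simply replace every table by an ideal step. We use two experiments. In the \emph{partial} experiment, only the tables $\Mask_i$ and $\Val_i$ are replaced. In the \emph{full} experiment, all tables are replaced and the run stops before the certificate. There are $O(r^5)$ tables, so any of these replacements costs at most $O(r^52^{-w})=o(1/r)$ in total.

Let \textsf{Bad} be the event that, for some $i$ and $\omega$, the index $\omega$ is exposed in $\Mask_i$ and the address $a_{i,\omega,\bar c}$ is exposed in $\Val_i$. This event is defined in both experiments and is decided before the certificate. Its two probabilities thus differ by $o(1/r)$.

\paragraph{\textsf{Bad} is unlikely in the full experiment.}
Here the algorithm is an $r$-reader. Blank the forbidden entries of $T_{p+1}$ by setting them to $\bot$, and blank every row $\Addr_i[\kappa_{\bar c},\cdot]$ by setting its entries to $1$. Keep the other tables as they are. The run does not change unless a blanked entry is exposed. In $T_{p+1}$ this has probability $O(1/r)$, by Lemma~\ref{lem:walk}. After blanking, no table depends on $\kappa_{\bar c}$, which is uniform in $[Y]\setminus\{\kappa_c\}$. The reader touches at most $Rr$ rows of the address tables, so it touches a blanked row with probability at most $Rr/(Y-1)=O(1/r)$. It remains to bound the probability of \textsf{Bad} after blanking.

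Fix a round $i$ and let $\Omega$ be the exposed set of $\Mask_i$. This set is independent of $\pi_i$ and of the addresses of round $i$. The exposed set of $\Pair_i$ is also chosen before anything that depends on $\pi_i$ is shown. It therefore meets $\pi_i^{-1}(\Omega)$ with probability at most $r^2/N$. At this cost, we may hide those entries of $\Pair_i$ too. Now the exposed set of $\Val_i$ is chosen with no access to the addresses $a_{i,\omega,\bar c}$ for $\omega\in\Omega$. Given the view and all the other addresses, each of these is uniform on a set of size at least $N$. So one of them is exposed with probability at most $r^2/N$. Summing over the rounds gives $2Rr^2/N=2/r$.

It follows that $\Pr[\textsf{Bad}]=O(1/r)$ in both experiments, for either value of $v_{\bar c}$.

\paragraph{Outside \textsf{Bad}, the partial experiment does not depend on $v_{\bar c}$.}
Condition on Steps~1 and~2 and on the skeleton. Their joint law does not depend on $v_{\bar c}$, and they determine the hints and the certificate. A \emph{transcript} lists, for each ideal step, the exposed set, the exposed entries and the next state. It determines the output.

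The probability of a transcript is a product of two factors. The first comes from the random choices of the ideal steps and does not involve $v_{\bar c}$. The second is the probability that the listed entries have the listed values, and it is a product over the independent triples. If the transcript avoids \textsf{Bad}, then the listed part of each triple is contained in one of the pairs
\[
(\mu,\ \mu+\chi v_c)\qquad\text{or}\qquad(\mu+\chi v_0,\ \mu+\chi v_1).
\]
The first pair does not involve $v_{\bar c}$. For both values of $v_{\bar c}$, the second pair is a uniform point of the cycle followed by a uniform neighbor of that point. So every transcript that avoids \textsf{Bad} has the same probability in the two cases. Averaging over the conditioning, the two output distributions of the partial experiment are $\Pr[\textsf{Bad}]$-close. Returning to the real runs adds $o(1/r)$.
\end{proof}

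\subsection{The lower bound}

\begin{proof}[Proof of Item 3 of Theorem~\ref{thm:real}]
Let $\cB$ be the private algorithm and let $\gamma=O(1/r)$ be the bound of Lemma~\ref{lem:hidden}. For $0\le v\le r-1$, let $v_0$ be the even member of $\{v,v+1\}$ and $v_1$ the odd member. Define
\[
\cE_v=\cE^{\,v\bmod2}_{v_0,v_1},\qquad \cE'_{v+1}=\cE^{\,(v+1)\bmod2}_{v_0,v_1}.
\]
Then $\cE_v$ and $\cE'_{v+1}$ can be coupled as neighbors. For $1\le v\le r-1$, the distributions $\cE'_v$ and $\cE_v$ have the same side $c$ and the same $v_c=v$. Their other numbers are $v-1$ and $v+1$, so Lemma~\ref{lem:hidden} applies to them. Hence, for every event $E$ and $0\le v\le r-2$,
\[
\Pr[\cB(\cE_v)\in E]\le e^\eps\big(\Pr[\cB(\cE_{v+1})\in E]+\gamma\big)+\delta .
\]
Let $\ell=\lfloor\frac1\eps\ln\frac1{2\beta}\rfloor$. Then $1\le\ell\le r^{1/4}\ln r$ and $e^{\eps\ell}\le\frac1{2\beta}$. Iterating the last inequality gives
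\begin{equation}\label{eq:chain}
\Pr[\cB(\cE_0)\in E]\le\frac{\Pr[\cB(\cE_\ell)\in E]+\ell(\gamma+\delta)}{2\beta}.
\end{equation}
By~\eqref{eq:value}, $f=0$ on the support of $\cE_0$ and $f\ge r\ell$ on the support of $\cE_\ell$. Suppose that $\Delta<r\ell/2$, and let $E$ be the event that the output is below $r\ell/2$. The left side of~\eqref{eq:chain} is then at least $9/10$, and the right side is at most $\frac12+O(r^{-1/2}\ln r)$. This is impossible for large $r$. So $\Delta\ge r\ell/2=\alpha\ell/4$. Finally, $\ell\ge\frac1{2\eps}\ln\frac1{2\beta}\ge\frac1{4\eps}\ln\frac1\beta$.
\end{proof}

\section{Private Algorithms from Non-private Summaries}\label{sec:upper}

\begin{theorem}\label{thm:summary}
Suppose that $P:X^n\times Q\to\cM$ can be solved with an $s$-bit summary ($s\ge1$), error $\alpha$ and failure probability $1/10$. For $\eps>0$ and $0<\beta<1$, put
\[
m=\lceil72(s+\ln(2/\beta))\rceil,\qquad k=\lceil40sm^2/\eps^2\rceil .
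\]
There is an $\eps$-DP algorithm, not necessarily efficient, with an $ms$-bit summary such that, for all $D$ and $q$, with probability at least $1-\beta$ its answer is within $14\alpha+7\,\osc_k(D,q)$ of $P(D,q)$. If $\cM=\R$, the bound improves to $\alpha+\osc_k(D,q)$.
\end{theorem}

We first give an aggregator that does not need to know the scale of the error.

\begin{lemma}\label{lem:agg}
Let $F\subseteq\cM$ have at most $2^s$ points. There is a $1$-DP algorithm from $F^m$ to $F$ with the following property, for every $o\in\cM$ and $\varrho\ge0$. If at least $2m/3$ of its inputs are within $\varrho$ of $o$, then its output is within $7\varrho$ of $o$, except with probability $2^se^{-m/12}$. For $\cM=\R$, the bound $7\varrho$ can be replaced by $\varrho$.
\end{lemma}

\begin{proof}
On input $a_1,\dots,a_m$, let
\[
\score(b)=\max_{b'\in F}\big|\{i:\rho(a_i,b)>3\rho(a_i,b')\}\big|,
\]
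and output $b\in F$ with probability proportional to $e^{-\score(b)/2}$. The score has sensitivity $1$, so this is $1$-DP.

Suppose that $\rho(b,o)>7\varrho$, and let $b'$ be an input within $\varrho$ of $o$. Every input $a_i$ within $\varrho$ of $o$ has $\rho(a_i,b)>6\varrho\ge3\rho(a_i,b')$. So $\score(b)\ge2m/3$.

It now suffices to find a point of score at most $m/2$. Among the closed balls centered in $F$ that contain more than half of the inputs, take one of smallest radius, with center $b^*$ and radius $\varrho^*$. Suppose that some $b'$ satisfies $\rho(a_i,b^*)>3\rho(a_i,b')$ for more than half of the inputs. One of these inputs is in the ball, so $\rho(b^*,b')<\frac43\varrho^*$. Each of them satisfies $3\rho(a_i,b')<\rho(a_i,b')+\rho(b',b^*)$, and hence $\rho(a_i,b')<\frac23\varrho^*$. This contradicts the choice of the ball. So $\score(b^*)\le m/2$.

For $\cM=\R$, use the score $\max\{|\{i:a_i<b\}|,|\{i:a_i>b\}|\}$. A median input has score at most $m/2$, and a point outside $[o-\varrho,o+\varrho]$ has score at least $2m/3$.
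\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:summary}]
Let $(\cA_1,\cA_2)$ be the given algorithm.

\paragraph{Making the answers deterministic.}
If some closed ball of radius $\alpha$ contains $\cA_2(z,q)$ with probability above $1/2$, let $a(z,q)$ be the center of such a ball. Otherwise choose $a(z,q)$ arbitrarily. By Markov's inequality, with probability at least $4/5$ over $z\leftarrow\cA_1(D)$, the ball around $P(D,q)$ has this property. Two such balls intersect, so then $\rho(a(z,q),P(D,q))\le\alpha'$, where $\alpha'=2\alpha$. For $\cM=\R$, let $a(z,q)$ be a median of $\cA_2(z,q)$. The same statement then holds with $\alpha'=\alpha$.

\paragraph{A stable distribution on summaries.}
Define the loss
\[
L_D(z,q)=\min\Big\{1,\ \tfrac1k\min\{\dist(D,D'):\rho(a(z,q),P(D',q))\le\alpha'\}\Big\},
\]
where an empty minimum is infinite. The loss changes by at most $1/k$ between neighbors. If it is below $1$, then $a(z,q)$ is within $\varrho=\alpha'+\osc_k(D,q)$ of $P(D,q)$. Let $\mu_D$ be the distribution on $\bits^s$ that minimizes
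\[
\Phi_D(\mu)=\sup_{q\in Q}\ \E_{z\sim\mu}L_D(z,q)-\frac{H(\mu)}{20s},
\]
where $H(\mu)\in[0,s]$ is the entropy in nats. The law of $\cA_1(D)$ has $\Phi_D\le1/5$. Hence, for every $q$,
\begin{equation}\label{eq:good}
\Pr_{z\sim\mu_D}[L_D(z,q)=1]\le\E_{z\sim\mu_D}L_D(z,q)\le\tfrac15+\tfrac1{20}=\tfrac14 .
\end{equation}
The first term of $\Phi_D$ is convex, and $-H$ is $1$-strongly convex in the $\ell_1$ norm. So for neighbors $D,D'$,
\[
\Phi_D(\mu_{D'})-\Phi_D(\mu_D)\ge\frac{\|\mu_D-\mu_{D'}\|_1^2}{40s}.
\]
Add the same inequality with $D$ and $D'$ exchanged, and use $|\Phi_D-\Phi_{D'}|\le1/k$. This gives $\|\mu_D-\mu_{D'}\|_1^2\le40s/k$. Thus $\mu_D$ and $\mu_{D'}$ are $\frac\eps{2m}$-close.

\paragraph{The private algorithm.}
The summary consists of $m$ independent samples $z_1,\dots,z_m$ from $\mu_D$. Given $q$, apply Lemma~\ref{lem:agg} to $a(z_1,q),\dots,a(z_m,q)$, with $F=\{a(z,q):z\in\bits^s\}$. By~\eqref{eq:good} and Hoeffding's inequality, at least $2m/3$ of these points are within $\varrho$ of $P(D,q)$, except with probability $e^{-m/72}\le\beta/2$. As $2^se^{-m/12}\le\beta/2$, the accuracy claim follows.

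For privacy, fix an output event and change the law of the samples from $\mu_D$ to $\mu_{D'}$ one at a time. Let $\psi(z)$ be the probability of the event given that the sample being changed equals $z$. The aggregator is $1$-DP, so $\max\psi\le e\min\psi$. Therefore
\[
\E_{\mu_D}\psi\le\E_{\mu_{D'}}\psi+\frac\eps{2m}(e-1)\min\psi\le e^{\eps/m}\E_{\mu_{D'}}\psi .
\]
The $m$ changes together cost a factor of at most $e^\eps$.
\end{proof}

\begin{remark}
The decoded average problem of~\cite{DSWZ23}, with $\lambda$-bit keys and $d$ coordinates, has $\osc_k\le k/n$, and sampling solves it to error $1/200$ with $s=O(\lambda\log d)$. Theorem~\ref{thm:summary} solves it privately to error $1/10$ with $O(\lambda^2\log^2d)$ bits, once $n$ is a large enough multiple of $s^3/\eps^2$. The restriction to efficient algorithms in their lower bound is therefore necessary. The same argument applies to any other problem with comparable sensitivity and comparable non-private summaries.
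\end{remark}

Finally, we consider functions that ignore the order of the stream.

\begin{proposition}\label{prop:multiset}
Let $g$ map multisets over a finite set $X$ to $[Y]$. Suppose that a streaming algorithm with space $s$ reports $g$ correctly with probability $2/3$ after any stream of length at most $n+k$. For $0<\eps\le1$ and $0<\delta<1$, there is an $(\eps,\delta)$-DP algorithm for streams of length $n$ that keeps $O(s(k\log(|X|+1)+\log(4/\delta)))$ bits between updates. It outputs $g(x)$ with probability at least $1-\delta-Ye^{-\eps k/2}$ whenever no insertion of at most $k$ items changes $g(x)$. Its final step need not be efficient.
\end{proposition}

\begin{proof}
Run $O(k\log(|X|+1)+\log(4/\delta))$ independent copies. At the end, for each multiset $B$ of at most $k$ items, continue all the copies on $B$ and take the most common answer. Except with probability $\delta/4$, this gives $g(x+B)$ for all such $B$. Let $\score_x(a)\le k+1$ be the least $|B|$ such that $g$ equals $a$ on all supersets of $x+B$ of size at most $n+k$. Using the computed values, output $a$ with probability proportional to $\exp(-\eps\,\score_x(a)/2)$.

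If $x'$ is obtained from $x$ by replacing an item $b$, then $x'+B+\{b\}$ contains $x+B$. So the score has sensitivity $1$, and the algorithm is $(\delta/4)$-close to an $\eps$-DP algorithm on every input. It is therefore $(\eps,\delta)$-DP. Under the stability assumption, $g(x)$ has score $0$ and every other value has score $k+1$.
\end{proof}

\section{Security of Hinted Walks}\label{sec:security}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Write $u=u^c$. Since $y$ is uniform, $u$ is independent of $J$ on both sides. Call the label $1$ of layer $0$ \emph{known}. Call a label of layer $j$ known if it was shown as the entry $T_j[\nu,b]$ for a known label $\nu$ of layer $j-1$. Each layer has at most $S$ known labels. For each known label, the view of the reader determines a path of bits that leads to it from the start. If there are several, take the first in lexicographic order.

\paragraph{Guessing labels does not help.}
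Consider a modified experiment in which every exposed entry at an unknown label is answered with the default value, $1$ or $\bot$. The two experiments agree until the reader exposes an entry of some $T_{j+1}$ at an unknown label that lies in the image of $\lab_j$. Call this a \emph{hit}.

In the modified experiment, when the exposed set of $T_{j+1}$ is chosen, the run has depended on $\lab_j$ only through its values on the vertices whose labels are known. Suppose that there are $i$ such vertices. The rest of the image is then a uniform subset of size $|\Sigma|-i$ of the $W-i$ unknown labels. So each unknown label is in the image with probability at most $|\Sigma|/W$. Over all $j\in[p]$, a hit has probability at most $pS|\Sigma|/W$. It remains to bound, in the modified experiment, the probability that some known label of layer $p$ is forbidden.

\paragraph{The view is nearly independent of $J$.}
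Condition on $y$, on $J$, and on the run up to the choice of the exposed set of $T_j$, where $j\le p$. The exposed entries at known labels correspond to distinct pairs $(\xi,b)$, and so they use independent nonces. These nonces are distinct except with probability $S^2/U$. When they are distinct, so are the target vertices. As $\lab_j$ is a fresh uniform injection, the answers are then a uniform sequence of distinct labels.

Consider the reference experiment in which the answers at known labels are always a uniform sequence of distinct labels. The joint law of $u$, $J$ and the view through $T_p$ is $(pS^2/U)$-close to its law in the reference experiment. In the reference experiment, $J$ is independent of $u$ and the view.

\paragraph{Useful paths miss most of $J$.}
Let $b\in\bits^p$ be the path of a known label of layer $p$, and let $B=\{j:b_j\ne u_j\}$. In the modified experiment, the vertex $(d,h,z)$ with this label has $d=\dist(b,y)$ and $h=|\{j\in J:b_j\ne y_j\}|$. Suppose that the label is forbidden. Then $d\le K$, and so $|B|\le K+2t$. On side $0$ we have $|B\cap J|=h\ge t$. On side $1$ we have $|B\cap J|=2t-1-h\ge t$.

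It therefore suffices to bound the probability that some known label of layer $p$ has $|B|\le K+2t$ and $|B\cap J|\ge t$. This event is determined by $u$, $J$ and the view. In the reference experiment there are at most $S$ sets $B$, and they are independent of $J$. For each one of size at most $K+2t$,
\[
\Pr_J\big[|B\cap J|\ge t\big]\le\binom{2t-1}{t}\Big(\frac{|B|}p\Big)^t\le\Big(\frac{4(K+2t)}p\Big)^t .
\]
Adding the three contributions proves the lemma.
\end{proof}

\end{document}
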